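# Transductive Learning with Provable Volume Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *large volume principle* ranks labelings by the share of an ellipsoid that they occupy. In practice this share is replaced by a Rayleigh quotient, which comes with no guarantee. We prove that the logarithm of the true share is, to any relative accuracy, the value of a convex quadratic program. Its objective is the multi-class regularizer of Niu et al. (2014), centered at Gaussian noise and applied to several copies of the hypothesis. The number of copies depends on the dimension only through one logarithmic factor, and a single draw of the noise serves all $2^{nc}$ labelings at once. The basic case is a formula: the log-volume equals the area under a regularization path, up to a remainder of optimal order. Both results hold for every convex cone, and they give an estimate of the log solid angle with a nearly linear number of separation queries. For graph Laplacians we also solve the binary maximum volume problem in randomized polynomial time, and approximate the multi-class one.

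## 1 Introduction

Vapnik (1982, 1998) proposed the *large volume principle* (LVP) as an alternative to the large margin principle. Among the labelings that agree with the labeled data, it prefers the one produced by the largest part of the hypothesis space. El-Yaniv et al. (2008) made the principle usable by taking that space to be an ellipsoid and replacing the volume with a Rayleigh quotient. This surrogate was later applied to clustering (Niu et al., 2013). Niu et al. (2014) extended it to multi-class, multi-label and serendipitous learning through the regularizer $\operatorname{tr}(H^\top QHP)$.

The surrogate rests on a geometric intuition: hypotheses near a long axis of the ellipsoid should lie in large regions. Section 2 shows that this can fail completely. The question behind this line of work therefore remains. *Can a quadratic regularizer measure the volume of a labeling, and can it do so for exponentially many labelings at once?*

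We show that it can. Let $D$ be minus the logarithm of the share of the ellipsoid occupied by a labeling.

- Fit Gaussian noise by the difference of two hypotheses that produce the labeling, and penalize their sum. The area under the resulting regularization path equals $D$ up to a universal factor, and to first order when the region is thin (Theorem 1).
- Adding one more quadratic program, whose number of copies is independent of the dimension, gives $D$ within a factor $1\pm\varepsilon$. One draw of the noise works for all labelings simultaneously (Theorem 2).
- For graph Laplacians, LVP itself is tractable with two classes and approximable with more (Theorem 4). For every ellipsoid, one projection of the noise attains the error rate that LVP promises (Theorem 5).

The volume of one region can be estimated by random walks (Dyer et al., 1991; Cousins and Vempala, 2018). This gives relative error in the volume itself, which is a stronger guarantee than ours. However, the methods of this kind that we know use at least quadratically many oracle calls, and they treat each region separately. Random optimization has been used to bound counts and partition functions (Barvinok and Samorodnitsky, 2001; Hazan and Jaakkola, 2012), without a general guarantee of arbitrary relative accuracy.

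In geometric terms, $D$ is the log solid angle of a cone, or a log Gaussian orthant probability. The statistical dimension of the polar cone (Amelunxen et al., 2014) bounds it from one side only. General bounds for related probabilities were given by Kuelbs and Li (1993) and Li and Shao (2004). The closest work is by Mourtada (2026), who characterizes the Gaussian measure of a *symmetric* convex set by covering numbers and local widths, up to constants in the exponent and in a dilation of the set. The constant-factor part of Theorem 1 is a counterpart of that result for cones. To our knowledge, the first-order formula, the approximation scheme and its uniformity are new. Pathak and Zhivotovskiy (2026) use integrals of projections over scales for a different quantity, the Gaussian width.

Section 2 reviews the existing approximation. Section 3 presents the path formula, and Section 4 the approximation scheme and its use in learning. Section 5 gives examples. The proofs are in the appendix.

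## 2 Multi-class Volume Approximation

We recall the framework of Niu et al. (2014). There are $n$ data points and $c$ labels. Symmetric positive-definite matrices $Q\in\mathbb R^{n\times n}$ and $P\in\mathbb R^{c\times c}$ describe the data and the labels. A hypothesis is a matrix $H\in\mathbb R^{n\times c}$. Put $N=nc$ and

$$\langle H,H'\rangle:=\operatorname{tr}(H^\top QH'P),\qquad |H|^2:=\langle H,H\rangle .$$

The hypothesis space is the unit ball of this norm. The binary setting of El-Yaniv et al. (2008) is the case $c=1$.

The hypotheses that produce a given labeling form a convex cone $K$, which we take to be closed. A *sign class* fixes the sign of every entry of $H$. An *argmax class*, for $c\ge2$, fixes the position of the largest entry in every row. Let $g$ be a standard Gaussian vector for the inner product above, so that $\operatorname{vec}(g)\sim\mathcal N(0,(P\otimes Q)^{-1})$, and let $\gamma$ be its law. By rotation invariance, $K$ occupies a fraction $\gamma(K)$ of the hypothesis space. LVP thus prefers small values of

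$$D=D(K):=-\log\gamma(K).$$

The existing approximation is $V(H)=|H|^2/\|H\|_{\rm Fro}^2$, and it need not say anything about $D$. Take $c=1$, $P=1$ and $Q=\operatorname{diag}(1/2,\,I+t\mathcal L)$, where $\mathcal L$ is the Laplacian of a connected graph on $n-1$ vertices. The infimum of $V$ is $1/2$ on every sign class. Yet as $t\to\infty$, four classes take a quarter of the volume each, and the shares of all the others tend to zero.

## 3 Path Volume Approximation

### 3.1 Problem settings

From now on, $K$ is any closed convex cone in an $N$-dimensional Euclidean space, with nonempty interior and different from the whole space. In particular $\log2\le D<\infty$.

For algorithms we assume that $K$ contains a ball of radius $\omega$ centered at some unit vector. Sign and argmax classes satisfy this with $\omega=1/(2\sqrt{N\kappa})$, where $\kappa$ is the condition number of $P\otimes Q$. To see this, center the ball at the normalized label indicator matrix.

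### 3.2 Definitions

A large class should be able to imitate noise cheaply. For $\lambda>0$, define

$$r(\lambda,g):=\min_{x,y\in K}\ |g-(x-y)|^2+\lambda|x+y|^2. \tag{1}$$

The *regularization path* and the *area* under it are

$$R(\lambda):=\mathbb E\,r(\lambda,g),\qquad A(\lambda):=\frac12\int_0^\lambda R(s)\,\frac{ds}{s},\qquad A:=A(1).$$

At $\lambda=1$ the objective in (1) equals $\frac12(|g-2x|^2+|g+2y|^2)$. Hence

$$\delta:=R(1)=\mathbb E\operatorname{dist}(g,K)^2\in(0,N]$$

is the statistical dimension of the polar cone.

**Theorem 1 (Path formula).** *Let $\varrho=2A/\delta$. Then $\varrho\ge1$,*

$$A/2\le D\le16A,$$

*and*

$$-\frac\delta2\,(1+\log\varrho)\ \le\ D-A\ \le\ \delta\,(12+5\log\varrho). \tag{2}$$

Thus $D/A\to1$ whenever $D/\delta\to\infty$, uniformly over all cones in all dimensions. Section 5 shows that the remainder $\delta\log\varrho$ cannot be reduced. Every quantity that defines $A$ is an ordinary expectation, even when the event $\{g\in K\}$ is exponentially rare.

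## 4 Replicated Volume Regularization

### 4.1 Model

To reach arbitrary accuracy, we keep the path for small $\lambda$ and replace the rest by a program on a tree. The tree discretizes the variational formula of Boué and Dupuis (1998); see also Lehec (2013). Such scenario trees are standard in stochastic programming, where the general bounds on their size grow with the dimension (Shapiro, 2006). Here the size does not.

Fix $\theta\in(0,1/4]$ and set

$$\tau=\theta^{9+1/\theta},\qquad b=\lceil1/(\theta^2\tau)\rceil,\qquad \eta=\theta^3,\qquad J=\lceil\eta^{-1}\log(N/(\theta\omega^2))\rceil .$$

Let $L$ be the least integer with $(1+\theta)^{1-L}\le\theta\tau$. Let $s_1,\dots,s_L$ be proportional to $(1+\theta)^{-i}$ and sum to one.

Take the $b$-ary tree of depth $L$. Write $\alpha$ for a node other than the root, $|\alpha|$ for its depth, and $\alpha\preceq\beta$ when $\alpha$ lies on the path to the leaf $\beta$. Draw independent copies $g_\alpha$ and $g_1,\dots,g_J$ of $g$. Define

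$$B:=\min_{u_\alpha\in\mathbb R^N,\ x_\beta\in K}\ \sum_\alpha\frac{|u_\alpha|^2}{2b^{|\alpha|}s_{|\alpha|}}+\sum_\beta\frac{\big|x_\beta-\sum_{\alpha\preceq\beta}(\sqrt{s_{|\alpha|}}\,g_\alpha+u_\alpha)\big|^2}{2b^L\tau}, \tag{3}$$

and

$$\widehat A_t:=\frac\eta2\sum_{j=1}^J r(te^{-\eta j},g_j),\qquad \widehat D:=B+\widehat A_\tau. \tag{4}$$

These objectives have the form used by Niu et al. (2014). Eliminate the free variables $u_\alpha$ and place the copies of the hypothesis side by side in one matrix $\mathbf H$. Then $\widehat D$ is the minimum of

$$\operatorname{tr}\big((\mathbf H-\mathbf G)^\top Q\,(\mathbf H-\mathbf G)(\Pi\otimes P)\big)$$

subject to every copy lying in $K$. Here $\mathbf G$ is Gaussian, and $\Pi$ is a positive-definite matrix that depends only on $\theta$ and $J$. So the multi-class regularizer measures the true volume once the label set is enlarged by auxiliary copies.

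### 4.2 Algorithm

> **Algorithm 1**
>
> 1. Draw the noise $(g_\alpha)$ and $(g_j)$ once.
> 2. Given a class $K$, solve (3) and the $J$ programs in (4).
> 3. Return $\widehat D$.

The tree has $b^L=\exp(O(\theta^{-3}\log^2(1/\theta)))$ leaves. This number is independent of $n$, $c$, $P$ and $Q$, but it is very large, so the tree is of theoretical interest. The estimate $\widehat A_1$ omits the tree. For sign classes it needs only $J$ nonnegative least-squares problems with $2N$ variables each.

### 4.3 Theoretical analyses

**Theorem 2 (Uniform approximation scheme).** *There is a universal constant $C$ with the following property. Let $\mathcal K$ be a family of cones as in Section 3.1, with a common $\omega$ and pairwise disjoint interiors. Then $|\mathbb E\widehat D(K)-D(K)|\le C\theta D(K)$ for every $K\in\mathcal K$. Moreover, with probability at least $1-4\cdot2^{-1/\theta}$ over a single draw of the noise,*

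$$|\widehat D(K)-D(K)|\le C\theta\,D(K)\qquad\text{for all }K\in\mathcal K.$$

*The same statements hold with $(\widehat A_1,A)$ in place of $(\widehat D,D)$.*

One may take $\mathcal K$ to be all sign classes or all argmax classes. Minimizing $\widehat D$ over any set of admissible labelings then minimizes $D$ up to a factor $1+O(\theta)$.

**Corollary 3.**

(a) *Fix $\varepsilon>0$, and let $K$ be given by a separation oracle. Then $D$ can be estimated within a factor $1\pm\varepsilon$, with probability $1-\varepsilon$, using $O_\varepsilon(N\log^2(2N/\omega))$ oracle calls.*

(b) *If two norms satisfy $|x|^2\le|x|'^2\le\kappa|x|^2$ for all $x$, the corresponding log-volumes satisfy $D/\kappa\le D'\le\kappa D$.*

Part (a) says that estimating a log-volume costs about as many queries as convex optimization. Part (b) can also be derived from the Boué–Dupuis formula. We use it below.

Evaluating all classes is different from finding the best one. For graph-based $Q$ the second task is also possible.

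**Theorem 4 (Maximum volume labeling).** *Let $P$ and $Q$ be rational, and let $Q$ have nonpositive off-diagonal entries, as a regularized graph Laplacian does. The algorithms below are randomized, succeed with probability at least $3/4$, and run in time polynomial in the input length and $1/\varepsilon$.*

(a) *Let $P$ be diagonal, and let any set of signs be prescribed. One can find a consistent sign class whose volume is at least $1-\varepsilon$ times the maximum.*

(b) *Let $P$ have condition number $\kappa_P$. Consider the sign classes that have exactly one positive entry per row and agree with the labeled data. One can find such a class with $D\le(2+\varepsilon)\kappa_P^2\min D$, for any $c$.*

(c) *Finding a class whose volume is within a constant factor of the maximum is NP-hard in setting (a) if the sign condition on $Q$ is dropped. It is also NP-hard in setting (b) with $P=I_3$.*

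The statistical appeal of LVP is an Occam bound of order $D/l$ from $l$ labeled points (see Derbeko et al., 2004). This rate is available for every $P$ and $Q$, despite part (c).

**Theorem 5 (Accuracy of one projection).** *Let $K$ be the true sign class or argmax class, and reveal the labels of $l<n$ uniformly chosen points. Let $\widehat H$ minimize $|H-g|$ subject to the constraints of the revealed points. The expected fraction of unlabeled points that $\widehat H$ mislabels is at most $\delta/(l+1)\le2D/(l+1)$.*

## 5 Examples

**The round ball.** Let $P$ and $Q$ be identity matrices. For every sign class, $R(\lambda)=N\lambda/(1+\lambda)$. Hence $A=\frac N2\log2$, while $D=N\log2$. The path alone is off by a factor of two, so a correction such as the tree is needed.

**The remainder is optimal.** Let $N=k+1$, $\epsilon_i=2^{-i}k^{-1/2}$, and

$$K=\{x:\ |x_i|\le\epsilon_ix_0,\ i=1,\dots,k\}.$$

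The event $\{g_0\ge\sqrt k,\ |g_i|\le2^{-i}\ \forall i\}$ lies in $K$, so $D\le\sum_i i\log2+O(k)$.

If $x,y\in K$ and $t=|x+y|$, then $|x_i-y_i|\le\epsilon_it$. With $S=\{i:\epsilon_i^2\le\lambda\}$ this gives

$$r(\lambda,g)\ge\min_t\Big\{\sum_{i\in S}(g_i^2-2\epsilon_i|g_i|t)+\lambda t^2\Big\}\ge\sum_{i\in S}g_i^2-\frac1\lambda\Big(\sum_{i\in S}\epsilon_i|g_i|\Big)^2 .$$

Since $\sum_{i\in S}\epsilon_i\le2\sqrt\lambda$, we get $R(\lambda)\ge(\#S-4)_+$. Therefore $A\ge\sum_{i\le k-4}\log(1/\epsilon_i)$, and

$$A-D\ge\tfrac k2\log k-O(k).$$

On the other hand, $\delta\le k+1$ and $A\le2D=O(k^2)$, so $\frac\delta2(1+\log\varrho)\le\frac k2\log k+O(k)$. The lower bound in (2) is therefore sharp, including its leading constant $1/2$.

## 6 Conclusions

A quadratic regularizer does measure the volume of an equivalence class, provided that it is centered at noise and applied to several copies of the hypothesis. Two copies at each scale give the log-volume to first order, and a tree of dimension-free size gives any relative accuracy. We do not know whether the size of the tree can be made polynomial in the inverse accuracy, or whether Theorem 4(b) extends to argmax classes.

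## Appendix A: Proofs

### A.1 Preliminaries

Write $d(x)=\operatorname{dist}(x,K)$. Write $\mathrm{KL}(X)$ for the relative entropy of the law of $X$ with respect to the standard Gaussian law. Besides the chain rule, data processing and Gaussian concentration, we use four standard facts.

- **(F1)** Gibbs principle: for $f$ with values in $[0,\infty]$, $-\log\mathbb Ee^{-f(g)}=\min_X\{\mathrm{KL}(X)+\mathbb Ef(X)\}$.
- **(F2)** $\mathrm{KL}(X+a)=\mathrm{KL}(X)+\langle a,\mathbb EX\rangle+|a|^2/2$. In particular, $\mathrm{KL}(X)\ge|\mathbb EX|^2/2$.
- **(F3)** $X$ and $g$ can be coupled so that $\mathbb E|X-g|^2\le2\,\mathrm{KL}(X)$ (Talagrand, 1996).
- **(F4)** If $X$ is $g$ conditioned on a convex set, then $\mathbb E\phi(X-\mathbb EX)\le\mathbb E\phi(g)$ for all convex $\phi$ (Hargé, 2004). Hence there is a coupling with $\mathbb E[g\mid X]=X-\mathbb EX$ (Strassen, 1965).

For $f\ge0$, let $\Psi_f(z)=-\log\mathbb Ee^{-f(g+z)}$. This function is nonnegative, and its Hessian is the identity minus a covariance matrix. Hence $|\nabla\Psi_f|^2\le2\Psi_f$. So $\sqrt{2\Psi_f}$ is 1-Lipschitz, and for all $\theta>0$,

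$$\Psi_f(z')\le(1+\theta)\Psi_f(z)+(1+1/\theta)|z-z'|^2/2. \tag{5}$$

The main case is $\Psi(z):=-\log\Pr(g+z\in K)$. It is convex by Prékopa's theorem, and $\nabla\Psi(z)=-\mathbb E[g\mid g+z\in K]$. Put $m:=-\nabla\Psi(0)$. We have

$$\Psi(z+x)\le\Psi(z)\ \ (x\in K),\qquad \Psi\ge d^2/2,\qquad D=-\log\mathbb Ee^{-\Psi(\sigma g)}\ \ (\sigma>0). \tag{6}$$

The first holds because $K+K\subset K$. The second holds because $K-z$ lies in a half-space at distance $d(z)$ from the origin. The third holds because $K$ is a cone and a sum of independent Gaussians is Gaussian.

Define the seminorm

$$\nu(v):=\min\{|u|:\ u+v\in K,\ u-v\in K\}.$$

It is finite because $K$ has interior points, and $\nu(v)\le|v|/\omega$. Then $r(\lambda,g)=\min_v|g-v|^2+\lambda\nu(v)^2$. So $R$ is nondecreasing and concave, and $R(\lambda)\le\lambda N/\omega^2$. Concavity gives $R(\lambda)\ge\lambda\delta$ on $[0,1]$, whence $\delta\le2A$.

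We compare the area with two further functions,

$$T(\lambda):=\min_z\Big\{\Psi(z)+\frac\lambda2|z|^2\Big\}\le D,\qquad F(\lambda):=-\log\mathbb Ee^{-\lambda\nu(g)^2/2}.$$

Lemmas 7–9 bound $A(\cdot)$ by $T$, $T$ by $F$, and $F$ by $A(\cdot)$.

### A.2 Proof of Theorem 1

**Lemma 6.** *$\delta\le2D$ and $|m|^2\le\min\{2D,8\delta\}$.*

*Proof.* The first bound is (F3) applied to $g$ conditioned on $K$. The bound $|m|^2\le2D$ is $|\nabla\Psi|^2\le2\Psi$ at the origin.

For the last bound, let $g+e$ be the projection of $g$ onto $K$, so that $\mathbb E|e|^2=\delta$. Apply (F1) to the identity in (6), with $\sigma=1$ and $X=g+m/2$. Then use the first inequality in (6) and $\nabla^2\Psi\preceq I$:

$$D\le\frac{|m|^2}8+\mathbb E\Psi\Big(\frac m2-e\Big)\le\frac{|m|^2}8+D-\Big\langle m,\frac m2-\mathbb Ee\Big\rangle+\frac12\mathbb E\Big|\frac m2-e\Big|^2 .$$

This gives $|m|^2\le2|m|\sqrt\delta+2\delta$. Hence $|m|^2\le(1+\sqrt3)^2\delta\le8\delta$. ∎

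**Lemma 7.** *For $M\ge1$, $\lambda>0$ and $\mu=\lambda/(1+\lambda)$, we have $A(\mu/M)\le(1+1/M)\,T(\lambda)$.*

*Proof.* Let $z$ attain $T(\lambda)$, and let $X$ be $g$ conditioned on $g+z\in K$. Stationarity gives $\mathbb EX=\lambda z$.

Because $K$ is a cone, $\int_Kt^Ne^{-|tx-z|^2/2}dx$ does not depend on $t>0$. Differentiating at $t=1$ gives $\mathbb E\langle X,X+z\rangle=N$. Hence

$$\mathbb E|X-\mathbb EX|^2=N-k,\qquad k:=\lambda(1+\lambda)|z|^2 .$$

In the coupling (F4), it follows that $\mathbb E|X-\mathbb EX-g|^2=k$.

Put $w=(1+\lambda)z$, so that $|w|^2=k/\mu$. Write $\mathbb E[X+z\mid g]=w+g+e(g)$. This vector lies in $K$, and $\mathbb Ee=0$ and $\mathbb E|e|^2\le k$. In (1), take

$$2x=w+g+e(g),\qquad 2y=w-g+e(-g).$$

Then $x-y=g+e_{\rm odd}$ and $x+y=w+e_{\rm even}$, where $e_{\rm odd}$ and $e_{\rm even}$ are the odd and even parts of $e$. For $s\le1$ we obtain

$$R(s)\le\mathbb E|e_{\rm odd}|^2+s|w|^2+s\,\mathbb E|e_{\rm even}|^2\le k\,(1+s/\mu).$$

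In particular $R(\mu/M)\le(1+1/M)k$.

Finally, $T$ is concave and nonnegative, with $T'(\lambda)=|z|^2/2$. So $k\,d\mu/\mu=|z|^2d\lambda=2\,dT$, and integration proves the lemma. ∎

The next lemma uses two copies of the cone, in the manner of Rogers and Shephard (1957). See Milman et al. (2026) for related Gaussian inequalities.

**Lemma 8.** *$D\le F(2)+|m|^2/2$. Moreover, for $0<\theta\le1$,*

$$T(\lambda)\le F(4\lambda/\theta^2)+\tfrac32\theta|m|^2 .$$

*Proof.* Let $X$ have finite relative entropy, and let $u=u(X)$ attain $\nu(X)$. Then $u\pm X\in K$, and so $u\in K$. Let $U$ be an independent copy of $g$ conditioned on $K$, so that $\mathrm{KL}(U)=D$ and $\mathbb EU=m$. For $\sigma>0$, put $W=U+u/\sigma$. Then $W\in K$ and $\sigma W\pm X\in K$. By the chain rule and (F2),

$$\mathrm{KL}(X,W)=\mathrm{KL}(X)+D+\frac{\langle m,\mathbb Eu\rangle}\sigma+\frac{\mathbb E|u|^2}{2\sigma^2}. \tag{7}$$

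For $\sigma=1$, the pair $(X,W)$ lies in a rotated copy of $K\times K$, so the left side is at least $2D$. Thus $D\le\mathrm{KL}(X)+\mathbb E\nu(X)^2+|m|^2/2$. Minimizing over $X$ gives the first claim.

For the second claim, apply the chain rule in the other order. We have $\mathrm{KL}(W)\ge D$. Given $W$, the vector $X$ lies in $K-\sigma W$, so its conditional relative entropy is at least $\Psi(\sigma W)$. By convexity of $\Psi$, the left side of (7) is at least $D+\Psi(z)$, where $z=\sigma m+\mathbb Eu$.

Take $\sigma^2=\theta/\lambda$, and use

$$\frac{\langle m,\mathbb Eu\rangle}\sigma\le\frac\theta2|m|^2+\frac{\mathbb E|u|^2}{2\theta\sigma^2},\qquad \frac\lambda2|z|^2\le\theta|m|^2+\lambda\,\mathbb E|u|^2 .$$

This yields

$$T(\lambda)\le\mathrm{KL}(X)+\frac\lambda2\Big(\frac1\theta+\frac1{\theta^2}+2\Big)\mathbb E\nu(X)^2+\frac32\theta|m|^2 .$$

The bracket is at most $4/\theta^2$. Minimize over $X$. ∎

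**Lemma 9.** *For $\lambda>0$ and $0<\theta<1$,*

$$F(\lambda)\le F(\lambda/2)+\tfrac32R(\lambda/2),\qquad (1-\theta)F(\lambda)\le A(2\lambda/\theta^2).$$

*Proof.* We first show that, for $0<t<p<1$,

$$F(\lambda)\le F\Big(\frac{\lambda t}p\Big)+\frac{1-t}{2t}\,R\Big(\frac{\lambda t}{1-p}\Big). \tag{8}$$

Let $X'$ attain $F(\lambda t/p)$ in (F1). It is symmetric, hence centered. For an independent $g$, let $v=g+e(g)$ attain $r(\lambda t/(1-p),g)$. Set

$$X=\sqrt t\,X'+\sqrt{1-t}\,v=\sqrt t\Big(X'+\sqrt{\tfrac{1-t}t}\,e(g)\Big)+\sqrt{1-t}\,g .$$

The map $(y,g)\mapsto\sqrt t\,y+\sqrt{1-t}\,g$ sends $\gamma\otimes\gamma$ to $\gamma$. So data processing, the chain rule and (F2) give

$$\mathrm{KL}(X)\le\mathrm{KL}(X')+\frac{1-t}{2t}\,\mathbb E|e|^2 .$$

Since $\nu$ is a seminorm,

$$\nu(X)^2\le\frac tp\,\nu(X')^2+\frac{1-t}{1-p}\,\nu(v)^2 .$$

Inserting $X$ in (F1) proves (8). The choice $t=1/4$, $p=1/2$ is the first claim.

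For the second claim, let $M=2/\theta^2$, $p=M/(1+M)$, $t=1/(1+\theta)$ and $q=t/p<1$. Iterate (8), using $F(0+)=0$ and the monotonicity of $R$:

$$F(\lambda)\le\frac\theta2\sum_{j\ge1}R(q^jM\lambda)\le\frac\theta{\log(1/q)}\,A(M\lambda).$$

Finally, $\log(1/q)=\log(1+\theta)-\log(1+\theta^2/2)\ge\theta(1-\theta)$. ∎

*Proof of Theorem 1.* Letting $\lambda\to\infty$ in Lemma 7 gives $A(1/M)\le(1+1/M)D$. For $M=1$ this is $A\le2D$. Since $R\le\delta$ on $[0,1]$, it also gives

$$D\ge A(1/M)-A/M\ge A-\tfrac\delta2\log M-A/M .$$

The choice $M=\varrho$ proves the lower bound in (2).

Lemmas 6 and 8 give $D\le F(2)+4\delta$. By the first part of Lemma 9,

$$F(2)\le\tfrac32\sum_{i\ge0}R(2^{-i})\le\tfrac32\delta+3A/\log2 .$$

Together with $\delta\le2A$, this proves $D\le16A$.

For the upper bound in (2), stop the same iteration at $j=3+\lceil2\log_2\varrho\rceil$:

$$F(2)\le F(2^{-j})+\tfrac32(j+1)\delta .$$

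Apply the second part of Lemma 9 with $\theta=2^{(1-j)/2}\le1/(2\varrho)$. It gives $F(2^{-j})\le A/(1-\theta)\le A+\delta/2$. Altogether, $D\le A+\delta(12+3\log_2\varrho)$. ∎

### A.3 Proof of Theorem 2

Below, $C$ denotes universal constants. Put $f=d^2/(2\tau)$ and $D_\tau:=-\log\mathbb Ee^{-f(g)}\le D$. We show that $D$ splits into $D_\tau$ and $A(\tau)$, and that the tree estimates $D_\tau$.

**Lemma 10.** *$|D-D_\tau-A(\tau)|\le C\theta D$.*

*Proof.* We first prove

$$(1-\theta)\big[D_\tau+T(\theta^2\tau)\big]\le D\le(1+\theta)^2\big[D_\tau+T(\tau/\theta^2)\big]. \tag{9}$$

For the upper bound, choose $\sigma$ with $(1+1/\theta)\sigma^2=1/\tau$, and let $h=\Psi(\sigma\,\cdot)$. Projecting $x$ onto $K$ and using (6) and (5), we get

$$\Psi(\sigma x+z)\le(1+\theta)\Psi(z)+f(x)\qquad\text{for all }x,z .$$

Hence $\Psi_h(z/\sigma)\le(1+\theta)\Psi(z)+D_\tau$. By (6), $D=\Psi_h(0)$. So (5) gives

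$$D\le(1+\theta)\Psi_h(z/\sigma)+(1+\theta)^2\,\frac\tau{\theta^2}\,\frac{|z|^2}2 .$$

Minimizing over $z$ proves the upper bound.

For the lower bound, choose $\sigma$ with $\theta\sigma^2=1/\tau$. By (6) and (F1), there is $X$ with $D=\mathrm{KL}(X)+\mathbb E\Psi(\sigma X)$. Put $z=\sigma\mathbb EX$. By (F2), (6) and convexity,

$$\mathrm{KL}(X)\ge(1-\theta)\mathrm{KL}(X)+\theta^2\tau|z|^2/2,\qquad \mathbb E\Psi(\sigma X)\ge\mathbb Ef(X)+(1-\theta)\Psi(z).$$

Adding these inequalities proves the lower bound in (9).

Next we replace $T$ by the area. Lemma 7 with $M=1/\theta$, and Lemmas 6, 8 and 9, give

$$T(\theta^2\tau)\ge\frac{A(\theta^4\tau)}{1+\theta},\qquad T(\tau/\theta^2)\le\frac{A(\theta^{-9}\tau)}{1-\theta}+3\theta D .$$

Let $s=\theta^{-9}\tau=\theta^{1/\theta}$. Since $R$ is nondecreasing, $\frac12R(s)\log(1/s)\le A\le2D$. Thus $R(s)\le4\theta D/\log(1/\theta)$. It follows that $A(\theta^4\tau)$ and $A(\theta^{-9}\tau)$ both differ from $A(\tau)$ by at most $18\theta D$. Substituting in (9), and using $D_\tau+A(\tau)\le3D$, proves the lemma. ∎

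**Lemma 11.** *$(1+\theta)^{-3}D_\tau\le\mathbb EB\le D_\tau$.*

*Proof.* Consider the monotone operators

$$\mathsf H_sh(x)=-\log\mathbb Ee^{-h(x+\sqrt s\,g)},\qquad \mathsf N_sh(x)=\mathbb Eh(x+\sqrt s\,g),\qquad \mathsf M_sh(x)=\min_u\Big\{h(x+u)+\frac{|u|^2}{2s}\Big\}.$$

They satisfy

$$\mathsf N_s\mathsf M_sh\le\mathsf H_sh\le\mathsf M_s\mathsf N_sh .$$

The left inequality follows from (F1) and (F3). The right one is (F1) applied to translates of $g$. Also $D_\tau=\mathsf H_{s_1}\cdots\mathsf H_{s_L}f(0)$.

Let $G:=\mathsf N_{s_1}\mathsf M_{s_1}\cdots\mathsf N_{s_L}\mathsf M_{s_L}f(0)$. Then $G\le D_\tau$. In the other direction, $\mathsf M_sh\le h$ gives

$$D_\tau\le\mathsf N_{s_1}\mathsf M_{s_2}\mathsf N_{s_2}\cdots\mathsf M_{s_L}\mathsf N_{s_L}f(0).$$

We have $\mathsf M_{s_L}f=d^2/(2(\tau+s_L))$ and $s_L\le\theta\tau$, so $f\le(1+\theta)\mathsf M_{s_L}f$. Moreover $\mathsf M_{s_{i+1}}((1+\theta)h)=(1+\theta)\mathsf M_{s_i}h$. Therefore $D_\tau\le(1+\theta)G$.

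By dynamic programming, $G$ is the minimum of

$$\mathbb E\Big[\sum_i\frac{|u_i|^2}{2s_i}+f\Big(\sum_i(\sqrt{s_i}\,\xi_i+u_i)\Big)\Big], \tag{10}$$

where the $\xi_i$ are independent copies of $g$ and each $u_i$ depends only on $\xi_1,\dots,\xi_i$. Using the optimal rule along every path of the tree shows that $\mathbb EB\le G$.

For the converse, we remove the dependence of the tree solution on future noise. The minimizer in (3) is unique, so it respects the symmetries of the tree. Let $\xi_i$ and $u_i$ be the noise and the optimal variable at depth $i$ of the leftmost path. By symmetry, $\mathbb EB$ equals expression (10) for these $u_i$. Let $\mathcal F_i=\sigma(\xi_1,\dots,\xi_i)$, and put

$$\bar u_i=\mathbb E[u_i\mid\mathcal F_i],\qquad a_i=\mathbb E[u_i\mid\mathcal F_L]-\bar u_i .$$

Then $a_L=0$. For $i<L$, the node at depth $i$ has $b$ children. Conditioning on $\mathcal F_i$ and on the leftmost path starting at each child produces $b$ versions of $a_i$. They have equal $L^2$ norms by symmetry. Given $\mathcal F_i$ they are independent and centered, so they are orthogonal. Each is an orthogonal projection of $u_i$, so Bessel's inequality gives $\|a_i\|_2^2\le\|u_i\|_2^2/b$. By Cauchy–Schwarz and $\sum_is_i=1$,

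$$\sum_i\|a_i\|_2\le\sqrt{2\,\mathbb EB/b}\le\theta\sqrt{2\tau\,\mathbb EB}.$$

By Jensen's inequality, replacing $u_i$ with $\mathbb E[u_i\mid\mathcal F_L]$ does not increase (10). Passing on to the admissible rule $\bar u_i$ does not increase the first sum, and it moves the argument of $f$ by $\sum_ia_i$. As $d$ is 1-Lipschitz, Minkowski's inequality gives $\sqrt G\le(1+\theta)\sqrt{\mathbb EB}$. ∎

*Proof of Theorem 2.* For $t\le1$, monotonicity of $R$ and the choice of $J$ give

$$A(t)-\eta\delta/2-\theta/2\le\mathbb E\widehat A_t\le A(t).$$

Recall that $\delta\le2D$ and $D\ge\log2$. Lemmas 10 and 11 now give $|\mathbb E\widehat D-D|\le C\theta D$.

Let $Z=\sqrt{2\widehat D}$. It is the least Euclidean norm of the vector of all weighted terms in (3) and (4). Suppose the noise changes by $(h_\alpha,h_j)$. Replace $u_\alpha$ with $u_\alpha-\sqrt{s_{|\alpha|}}\,h_\alpha$ and keep all other variables. The vector then moves by a distance whose square is

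$$\sum_\alpha b^{-|\alpha|}|h_\alpha|^2+\eta\sum_j|h_j|^2 .$$

Since $1/b\le\eta$, the function $Z$ is $\sqrt\eta$-Lipschitz in the noise. Hence $\operatorname{Var}Z\le\theta^3$, and

$$\Pr\big(|Z-\mathbb EZ|>\theta\sqrt{2D}\big)\le2e^{-D/\theta}\le4\cdot2^{-1/\theta}e^{-D}.$$

Outside this event, $|\widehat D-D|\le C\theta D$. The cones have disjoint interiors, so $\sum_{K\in\mathcal K}e^{-D(K)}\le1$, and a union bound finishes the proof.

The same argument applies to $\widehat A_1$, because $D\le16A$. ∎

### A.4 Proof of Corollary 3

(a) Take $\theta$ to be a small multiple of $\varepsilon$. There are $J+1=O_\varepsilon(\log(2N/\omega))$ convex programs, each with $O_\varepsilon(N)$ variables. With probability $1-\varepsilon/2$, all noise vectors have norm polynomial in $N/\omega$. The objectives are strongly convex with inverse-polynomial modulus, so their minimizers lie in a ball of polynomial radius. Their feasible sets contain balls of radius $\omega$.

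A cutting-plane method (Vaidya, 1996) therefore finds each value within $\theta/(J+1)$ using $O_\varepsilon(N\log(2N/\omega))$ oracle calls. This accuracy suffices because $D\ge\log2$.

(b) The covariance of the noise for $|\cdot|'$ is dominated by that for $|\cdot|$. So we can write the unprimed noise as $g=g'+g''$, with $g''$ independent and centered. Use a common $\omega$ for both norms. The estimate $\widehat D$ is a convex function of the noise, being a partial minimum of a jointly convex function. Hence

$$\mathbb E\widehat D'(g')\le\kappa\,\mathbb E\widehat D(g')\le\kappa\,\mathbb E\widehat D(g).$$

Letting $\theta\to0$ gives $D'\le\kappa D$. Rescaling a norm does not change $D$, so the other inequality follows by symmetry. ∎

### A.5 Proof of Theorem 4

For $h\sim\mathcal N(0,Q^{-1})$, let $\varphi(S)=-\log\Pr(\{i:h_i>0\}=S)$. If $P$ is diagonal, the columns of $g$ are independent. Then $D=\sum_j\varphi(S_j)$, where $S_j$ is the positive set of column $j$. Comparing densities gives $0\le\varphi\le n\log2+\frac n2\log\kappa_Q$, where $\kappa_Q$ is the condition number of $Q$.

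(a) The sign condition on $Q$ means that the density $p$ of $h$ satisfies $p(h)p(h')\le p(h\vee h')p(h\wedge h')$. The four functions theorem (Karlin and Rinott, 1980, Theorem 2.1) says that if $f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)$ for nonnegative functions, then $\int f_1\int f_2\le\int f_3\int f_4$. Apply it to the restrictions of $p$ to the orthants of $S$, $S'$, $S\cup S'$ and $S\cap S'$. It shows that $\varphi$ is submodular.

Each value of $\varphi$ can be estimated within $\zeta$, with high confidence, in time polynomial in the input length and $1/\zeta$ (Dyer et al., 1991). Fix the prescribed signs of one column, and consider the Lovász extension on the cube of the free coordinates (Lovász, 1983). It is convex and has the same minimum as $\varphi$. Its value at a point is an average of $\varphi$ along a chain of sets, and the successive differences along that chain form a subgradient.

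After $k$ steps of projected subgradient descent with the estimated values, some chain therefore contains a set within $O(n\max\varphi/\sqrt k+n\zeta)$ of the minimum. Choose $k$ and $1/\zeta$ polynomially large, return the best set seen, and repeat for each column.

(b) First let $P=I$. We use the isolating-cut method (Dahlhaus et al., 1994; see Zhao et al., 2005, and Chekuri and Ene, 2011, for submodular costs). By (a), find for each $j$ a nearly minimal set $S_j$ that contains the labeled points of class $j$ and no other labeled point. Then $\sum_j\varphi(S_j)\le\min D+\varepsilon/4$.

Since $\varphi$ is submodular and invariant under complements,

$$\varphi(S\setminus S')+\varphi(S'\setminus S)\le\varphi(S)+\varphi(S').$$

Applying this to each pair makes the sets disjoint, without increasing the sum or violating the labels. Now give all unassigned points to class $c$. Its cost becomes $\varphi(\bigcup_{j<c}S_j)\le\sum_{j<c}\varphi(S_j)$. The total is at most $2\min D+\varepsilon/2\le(2+\varepsilon)\min D$.

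For general $P$, use the same labeling and apply Corollary 3(b) twice.

(c) Let $Q=I+t\Gamma$ with $t=n^{-5}$, where $\Gamma$ is the adjacency matrix or the Laplacian of a graph. Let $y$ be the sign vector of $S$, and let the $\xi_i$ be independent standard normal variables. Then

$$e^{-\varphi(S)}=2^{-n}\sqrt{\det Q}\ \mathbb E\exp\Big(-\frac t2\sum_{i,j}\Gamma_{ij}y_iy_j|\xi_i||\xi_j|\Big).$$

The sum is at most $2n\sum_i\xi_i^2$ in absolute value. Expanding to first order gives

$$\varphi(S)=\text{const}\mp\frac{4t}\pi\operatorname{cut}(S)+O(t/n),$$

with the minus sign for the adjacency matrix and the plus sign for the Laplacian. So the first case encodes maximum cut. With three classes, the second encodes the three-terminal cut problem, which is NP-hard (Dahlhaus et al., 1994).

Take $n^6$ disjoint copies of the instance. A labeling whose volume is within a constant factor of the maximum has excess $D$ of order at most $n^{-6}$ on some copy. For large $n$, it gives an optimal cut on that copy. ∎

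### A.6 Proof of Theorem 5

We use the leave-one-out argument for support vectors (Vapnik, 1998). For a set $S$ of $l+1$ points, let $K_S\supset K$ be the cone defined by their constraints, and let $p_S$ be the projection onto it.

Suppose no constraint of $i\in S$ is tight at $p_S(g)$. Then $p_{S\setminus\{i\}}(g)=p_S(g)$, and this hypothesis labels $i$ correctly. So the number of leave-one-out errors is at most the number of tight constraints.

The constraints are linearly independent, so their tight number is the codimension of the face whose relative interior contains $p_S(g)$. Almost everywhere, this codimension equals $N-\operatorname{div}p_S(g)$ (see Meyer and Woodroofe, 2000). Gaussian integration by parts gives its expectation as

$$\mathbb E\langle g,g-p_S(g)\rangle=\mathbb E\operatorname{dist}(g,K_S)^2\le\delta .$$

Average over a uniform $S$ and a uniform $i\in S$, and use $\delta\le2D$ from Lemma 6. ∎
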